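\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\spa}{sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Isotone projection sets for an arbitrary vectorial ordering
\thanks{{\it AMS Subject Classification:} Primary 90C33, Secondary 15B48, 52A20;
{\it Key words and phrases:} convex cones, isotone projections, isotone hyperplanes.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed convex sets with an isotone metric projection have so far been described for one ordering
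at a time. We treat all orderings defined by proper cones at once. Either all isotone hyperplanes
of an ordering are isotone for a single Lorentz cone, or their unit normals form a set of Hausdorff
dimension at most one, whose continuous part we describe. It follows that a semialgebraic proper
cone whose projection is isotone for some ordering is linearly isomorphic to a product of a
polyhedral cone and cones of dimension three or four. This is sharp: for a suitable inner product
every polyhedral cone occurs, and so do linearly irreducible non-polyhedral cones of both dimensions.
\end{abstract}

\section{Introduction}

Consider $\R^m$ with its usual inner product $\lng\cdot,\cdot\rng$. For a nonempty closed convex
set $C$, write $P_Cx$ for the point of $C$ closest to $x$. A proper cone $L$ orders the space by
$x\le_Ly\Leftrightarrow y-x\in L$, and $C$ is called \emph{$L$-isotone} if
\[x\le_Ly\ \Longrightarrow\ P_Cx\le_LP_Cy.\]
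We say that $C$ \emph{admits an order} if it is $L$-isotone for some proper cone $L$. This property
opens complementarity problems and variational inequalities on $C$ to monotone iteration.

The cones $L$ which are themselves $L$-isotone were found by G.~Isac and A.~B.~N\'emeth \cite{IN}.
For the coordinate-wise ordering the isotone sets are the closed convex sublattices \cite{Isac,NO},
which are cut out by constraints in two variables \cite{Topkis}. A.~B.~N\'emeth and S.~Z.~N\'emeth
reduced the general case to hyperplanes \cite{NN12,NN13}. Isotone hyperplanes were then studied for
Lorentz cones, simplicial cones, cones of squares of Jordan algebras and extended Lorentz cones
\cite{NN12,NN13,NN14,NZ}. Each of these computations uses the explicit form of the cone.

The note \cite{NN16} asks for orderings with as many isotone sets as possible. It also takes up,
for cones, the following question, left open in \cite[Section 6]{NN13}.

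\medskip
{\bf Problem:} \emph{Describe the closed convex sets, and in particular the proper cones, which
admit an order.}
\medskip

That note excludes the self-dual, smooth, strictly convex cones of dimension at least three, and
gives a necessary sign condition for simplicial cones. We prove the following.

\begin{enumerate}
\item For every proper cone $L$, either all $L$-isotone sets with interior points are cylinders
in a common direction, or the unit normals of the $L$-isotone hyperplanes form a set of Hausdorff
dimension at most one (Theorem \ref{tdim}). In the second case the continuous families of isotone
hyperplanes have one of a few rigid forms (Theorems \ref{tcont} and \ref{tchain}). No regularity
of $L$ is assumed.
\item An irreducible, line-free semialgebraic set with interior points which admits an order is of
one of three explicit types, the first being the sublattices (Theorem \ref{tsets}).
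\item A semialgebraic proper cone admits an order for some inner product if and only if it is
linearly isomorphic to a product of a polyhedral cone and of cones of dimension three or four which
admit orders (Theorems \ref{tcones} and \ref{tfinal}). In dimension three there is a simple
criterion (Theorem \ref{tthree}), and dimension four is needed (Proposition \ref{pfour}).
\end{enumerate}
We do not list the four-dimensional cones which occur, and we do not decide which polyhedral or
low-dimensional cones admit an order for a \emph{prescribed} inner product.

Our starting point is the reduction in \cite{NN12,NN13}. Theorem \ref{tdim} uses the $L^2$ proof of
Marstrand's projection theorem (see \cite{Mattila}). Lemma \ref{lcross} is a nonsmooth form of the
classical fact that non-orthogonal principal directions have equal curvatures; for related rigidity
questions about flat shadow boundaries see \cite{Zaw}. The parallel transport of Section
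\ref{stwist} is the one which generates Monge surfaces and partial tubes \cite{BG,DRT}. The
constructions of Section \ref{sexist} were suggested by the boundedness of successive projections
\cite{ADW,BGP}, and by the use in \cite{KKM} of functions whose gradients are tangent to given
subspaces. The inner product is also varied in \cite{N26}, for a weaker, scalar form of isotonicity.

\section{Terminology and notation}

For convex sets we follow \cite{Rock}. A \emph{proper cone} is a closed, pointed convex cone with
interior points. An \emph{orthant} is the nonnegative orthant of some Cartesian system. Lines,
planes and hyperplanes pass through the origin unless they are called affine, and planes have
dimension two. The linear span of $X$ is $\spa X$, and Cartesian coordinates are written
$x^1,\dots,x^m$.

A set is \emph{reducible} if it equals $A+B$ with $A\subset V$ and $B\subset V^\perp$ for a
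subspace $\{0\}\ne V\ne\R^m$. It is \emph{linearly irreducible} if none of its linear images is
reducible. Linear images are always taken under invertible maps; passing to one is the same as
changing the inner product.

Let $C$ be closed and convex with $\intr C\ne\varnothing$. Denote by $\nu(C)$ the set of outer unit
normals at those boundary points where the supporting hyperplane is unique. The set $C$ is the
intersection of the corresponding halfspaces \cite[Theorem 18.8]{Rock}. Hence it is
\emph{line-free}, that is, it contains no affine line, exactly when $\nu(C)$ spans $\R^m$. If $K$ is
a proper cone, the vectors of $\nu(K)$ generate exposed rays of its polar, so
\begin{equation}\label{etwo}
\text{a plane contains at most two points of }\nu(K).
\end{equation}

A \emph{continuum} is a compact connected set with more than one point. The \emph{continuous part}
of a compact set is the union of the continua in it. Each of its points lies in such continua of
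arbitrarily small diameter \cite[Chapter V]{Nadler}. If $C$ is semialgebraic, then so is $\nu(C)$,
and a semialgebraic set of dimension at most one is a finite union of points and analytic arcs
\cite[Chapter 2]{BCR}.

Throughout, $L$ is a proper cone and $G=P_L$. The map $G$ is nonexpansive, it is the gradient of
$\frac12\|Gx\|^2$, and $x\in L$ if and only if $\|Gx\|=\|x\|$. Put
\[N(L)=\{v\in\R^m:\ P_{v^\perp}L\subset L\},\qquad U(L)=\{v\in N(L):\ \|v\|=1\}.\]
The elements of $N(L)$ are the \emph{isotone normals}. We call $L$ \emph{ample} if they span $\R^m$.

\section{Preliminary results}

The following facts are from \cite{NN12,NN13}; see also \cite[Sections 3 and 4]{NN14}.

\begin{theorem}\label{tknown}
\begin{enumerate}
\item[(a)] A subspace $Z$ is $L$-isotone if and only if $G(Z)\subset Z$.
\item[(b)] Every nonempty intersection of closed affine halfspaces with normals in $N(L)$ is
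$L$-isotone. Conversely, if $C$ is $L$-isotone and $\intr C\neq\varnothing$, then
$\nu(C)\subset U(L)$.
\item[(c)] $N(\R^m_+)=\{v:\ v^iv^j\le0\text{ for }i\ne j\}$. If $L$ is a Lorentz cone with axis
$e$, then $e^\perp\subset N(L)$.
\end{enumerate}
\end{theorem}

By (a), intersections of isotone subspaces are isotone. In particular, the orthogonal complement of
any set of isotone normals is isotone.

\begin{lemma}\label{lbasic}
Let $Z\ne\{0\}$ be an $L$-isotone subspace and put $L_Z=L\cap Z$.
\begin{enumerate}
\item[(a)] $L_Z$ is a proper cone of $Z$, its metric projection in $Z$ is $G|_Z$, and
$Z^\perp\cap\intr L=\varnothing$.
\item[(b)] $P_ZN(L)\subset N(L_Z)$. Hence $L_Z$ is ample if $L$ is.
\item[(c)] If $Z^\perp$ is also isotone, then $L=L_Z+L_{Z^\perp}$.
\end{enumerate}
Moreover, $v\in N(L)$ if and only if
\begin{equation}\label{ebasic}
|\lng Gx,v\rng|\le|\lng x,v\rng|\quad\text{for all }x.
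\end{equation}
\end{lemma}

\begin{proof}
The cone $L_Z=P_ZL$ is closed and pointed and has interior points in $Z$. An interior point of $L$
in $Z^\perp$ would give $P_ZL=Z$. With $G(Z)\subset Z$, this proves (a). For (b), the isotone
subspace $Z\cap v^\perp$ has the normal $P_Zv$ in $Z$. For (c), write $x=P_Zx+P_{Z^\perp}x$.
If $v\in U(L)$, then $GP_{v^\perp}x\perp v$, and (\ref{ebasic}) follows because $G$ is nonexpansive.
Conversely, (\ref{ebasic}) gives $G(v^\perp)\subset v^\perp$.
\end{proof}

In particular $N(L)$ is closed. Every proper cone is an orthogonal sum $L=L_0+L_1+\dots+L_k$, where
$L_0$ is an orthant of a possibly zero subspace and the other summands are irreducible, of dimension
at least two.

\begin{lemma}\label{lsum}
For this decomposition, $N(L)=N(L_0)\cup\dots\cup N(L_k)$, where $N(L_i)$ is taken in $\spa L_i$.
\end{lemma}

\begin{proof}
Clearly $N(L)\cap\spa L_i=N(L_i)$. Let $V=\spa L_i$ with $i\ge1$, and suppose that $v\in U(L)$ has
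nonzero components $v_1\in V$ and $v_2\in V^\perp$. For $y\in L\cap V^\perp$ and $x\in L_i$ we have
\[P_VP_{v^\perp}y=-\lng y,v_2\rng v_1\in L,\qquad P_{V^\perp}P_{v^\perp}x=-\lng x,v_1\rng v_2\in L.\]
By the first relation we may assume $v_1\in L_i$, changing the sign of $v$ if necessary. By the
second, $\lng\cdot,v_1\rng$ does not change sign on $L_i$, so it is nonnegative there. Thus $\R v_1$
is $L_i$-isotone. So is $V\cap v_1^\perp$, and Lemma \ref{lbasic}(c) contradicts the irreducibility
of $L_i$.
\end{proof}

\begin{lemma}\label{lplane}
If $L$ is ample, then $N(L)$ contains no plane.
\end{lemma}

\begin{proof}
Suppose that it contains a plane $T$. Choose a complement $M$ of $T$ spanned by isotone normals.
Then $Z=M^\perp$ is an isotone plane and $N(L_Z)\supset P_ZT=Z$. But an interior point of $L_Z$ is
not an isotone normal of $L_Z$, by Lemma \ref{lbasic}(a).
\end{proof}

\begin{lemma}\label{lthree}
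Let $X\subset\R^3$, and suppose that the subspaces $\spa\{u,v\}$, $u,v\in X$, all miss a fixed ball
around a unit vector $e$. Then $X\subset\{y+f(y)e:\ y\perp e\}$ for a Lipschitz function $f$ with
$f(ty)=tf(y)$ for all $t\in\R$. In particular, if $m=3$, then $U(L)$ lies on a rectifiable Jordan
curve of the unit sphere which is symmetric about the origin.
\end{lemma}

\begin{proof}
There is a constant $c$ such that $\|z\|\le c\|P_{e^\perp}z\|$ on all these subspaces. Hence $\R X$
is the graph of a Lipschitz function on a union of lines of $e^\perp$. Restrict this function to the
unit circle, extend it to a Lipschitz function on the whole circle, take the odd part, and extend by
homogeneity. The set $X=U(L)$ satisfies the hypothesis with $e\in\intr L$, by Lemma \ref{lbasic}(a).
\end{proof}

\section{Isotone hyperplanes of a proper cone}

Our first main result bounds the supply of isotone hyperplanes of any ordering.

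\begin{theorem}\label{tdim}
For a proper cone $L$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $N(L)\subset e^\perp$ for some $e\ne0$. Then every $L$-isotone set with interior points
is a cylinder in the direction $e$, and is isotone for the Lorentz cone with axis $e$.
\item[(b)] $L$ is ample, and $U(L)$ has Hausdorff dimension at most one.
\end{enumerate}
\end{theorem}

\begin{proof}
If $L$ is not ample, then (a) follows from Theorem \ref{tknown}. Let $L$ be ample, and suppose that
$U=U(L)$ has dimension greater than one. Each of the closed sets
\[U_{j,n}=\{u\in U:\ \|v-u\|\le n|v^j-u^j|\text{ for all }v\in U\text{ with }\|v-u\|<1/n\}\]
is locally a Lipschitz image of a subset of $\R$. So the Borel set
$B=U\setminus\bigcup_{j,n}U_{j,n}$ has dimension greater than one. At each $u\in B$ the quotients
$(v-u)/\|v-u\|$, for $v\to u$ in $U$, have two linearly independent limit points; otherwise $u$
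would lie in some $U_{j,n}$.

We claim that for some $u\in B$ the map $G$ is differentiable at almost every point of $u^\perp$.
By Frostman's lemma \cite[Chapter 8]{Mattila}, there are $s>1$ and a probability measure $\mu$ on $B$
which gives every ball of radius $r$ mass at most $cr^s$. Let $\sigma$ and $\sigma_u$ be the standard
Gaussian measures of $\R^m$ and $u^\perp$, and put
$f_\delta(x)=(2\delta)^{-1}\mu\{u:|\lng u,x\rng|\le\delta\}$. Bounding the joint density of
$\lng u,x\rng$ and $\lng v,x\rng$ by its maximum, we get
\[\int f_\delta^2\,d\sigma\le A:=\iint\frac{d\mu(u)\,d\mu(v)}{\pi\|u-v\|\,\|u+v\|}<\infty.\]
For every open set $O$, Fatou's lemma and the Cauchy--Schwarz inequality give
\[\frac1{\sqrt{2\pi}}\int\sigma_u(O)\,d\mu(u)\le\liminf_{\delta\to0}\int_Of_\delta\,d\sigma
\le\sqrt{A\,\sigma(O)}.\]
By Rademacher's theorem, the points where $G$ is not differentiable lie in open sets of arbitrarily
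small measure. The claim follows.

Fix such a $u$ and a point of differentiability $x\in u^\perp$. Put $\lambda=\lng G'(x)u,u\rng$, so
that $|\lambda|\le1$. Let $u_n=u+t_nw+o(t_n)\in U$ with $t_n\downarrow0$. Then
$x_n=P_{u_n^\perp}x=x-t_n\lng x,w\rng u+o(t_n)$, and therefore
\[0=\lng Gx_n,u_n\rng=t_n\big(\lng Gx,w\rng-\lambda\lng x,w\rng\big)+o(t_n).\]
Thus $\lng Gx,w\rng=\lambda\lng x,w\rng$ for all $w$ in the plane $T\subset u^\perp$ spanned by two
independent limit directions. By continuity, $|\lng Gx,w\rng|\le|\lng x,w\rng|$ for all
$x\in u^\perp$ and $w\in T$. By (\ref{ebasic}) this means $T\subset N(L_{u^\perp})$, contrary to
Lemma \ref{lplane}.
\end{proof}

A closed convex set containing an affine line always admits a Lorentz order. From now on we are
therefore concerned with line-free sets and ample cones. By Lemma \ref{lsum} and Theorem
\ref{tknown}(c), it is enough to study irreducible cones $L$.

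\section{The case of irreducible $L$}

Call $(u,w)$ a \emph{tangent pair} of $L$ if $\dist(u+tw,N(L))=o(t)$ as $t\to0$. If
$\gamma:\R\to\R^m$ is Lipschitz, then $(\gamma(s),\gamma'(s))$ is a tangent pair at every density
point of $\gamma^{-1}(N(L))$ where $\gamma'$ exists. For a tangent pair we have $u\in N(L)$, and
(\ref{ebasic}) gives, uniformly in $z$,
\begin{equation}\label{etan}
|\lng Gz,u+tw\rng|\le|\lng z,u+tw\rng|+o(t)\|z\|.
\end{equation}
Consequently
\begin{equation}\label{etan2}
|\lng Gx,w\rng|\le|\lng x,w\rng|\quad\text{for }x\perp u,
\end{equation}
and $\{u,w\}^\perp$ is isotone.

\begin{lemma}\label{lcross}
Let $(u_1,w_1)$ and $(u_2,w_2)$ be tangent pairs of an ample cone $L$. If the four vectors are
linearly independent, then $\lng u_1,u_2\rng=0$.
\end{lemma}

\begin{proof}
Let $Z=\{u_1,u_2\}^\perp$. Take $x\in Z$ with $\lng x,w_1\rng\lng x,w_2\rng\ne0$; such points are
dense in $Z$. Put $\lambda_i=\lng Gx,w_i\rng/\lng x,w_i\rng$, so that $|\lambda_i|\le1$ by
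(\ref{etan2}). Apply (\ref{etan}) with $z=x+y$ and $t=-\lng y,u_i\rng/\lng x,w_i\rng$. The
right-hand side is $o(\|y\|)$, whence
\[\lng G(x+y),u_i\rng=\lambda_i\lng y,u_i\rng+o(\|y\|)\quad\text{as }y\to0.\]
Since $G$ is a gradient, its integral around the parallelogram with vertices $x$, $x+hu_1$,
$x+hu_1+hu_2$, $x+hu_2$ vanishes. By the last formula this integral equals
\[h^2(\lambda_2-\lambda_1)\lng u_1,u_2\rng+o(h^2).\]
Suppose that $\lng u_1,u_2\rng\ne0$. Then $\lambda_1=\lambda_2$, so
$|\lng Gx,w\rng|\le|\lng x,w\rng|$ for every $w\in\spa\{w_1,w_2\}$. By continuity this holds for all
$x\in Z$. Hence $N(L_Z)$ contains the plane $P_Z\spa\{w_1,w_2\}$, contrary to Lemma \ref{lplane}.
\end{proof}

Independent tangent pairs do exist for $\R^4_+$. The next result shows that, apart from a null set
of exceptions, they force the cone to split.

\begin{proposition}\label{pskew}
Let $L$ be ample and irreducible, and let $\gamma_1,\gamma_2:\R\to\R^m$ be Lipschitz. For almost all
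$(s,t)$ with $\gamma_1(s),\gamma_2(t)\in N(L)$ we have
\[\gamma_1(s)\wedge\gamma_1'(s)\wedge\gamma_2(t)\wedge\gamma_2'(t)=0.\]
\end{proposition}

\begin{proof}
Write $u_1,w_1,u_2,w_2$ for the four vectors, and fix a basis $v_1,\dots,v_m$ of isotone normals.
The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Using this in
each variable, we see that for almost all $(s,t)$ under consideration both $(u_i,w_i)$ are tangent
pairs and
\begin{equation}\label{egen}
u_i\perp v_j\ \Rightarrow\ w_i\perp v_j,\qquad
u_1\perp u_2\ \Rightarrow\ \{u_1,w_1\}\perp\{u_2,w_2\}.
\end{equation}
Suppose that the four vectors are independent at such a point. Complete them to a basis by vectors
$v_j$, $j\in J$. Consider the graph with vertices $u_1,u_2$ and $v_j$, $j\in J$, in which two
vertices are adjacent if they are not orthogonal.

Assume first that $u_1$ and $u_2$ lie in different components. Let $V$ be spanned by $w_1$ and the
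component of $u_1$. By (\ref{egen}), $V^\perp$ is spanned by $w_2$ and the remaining vertices. Each
of $V$, $V^\perp$ is then the intersection of one of the subspaces $\{u_i,w_i\}^\perp$ with isotone
hyperplanes. So both are isotone and $L$ is reducible, a contradiction.

Otherwise, let $u_1=y_0,y_1,\dots,y_{r+1}=u_2$ be a shortest path and put
$Z=\{y_1,\dots,y_r\}^\perp$. The matrix $(\lng y_i,y_{k+1}\rng)_{0\le i,k\le r}$ is triangular with
nonzero diagonal. Replacing $y_0$ by $P_Zy_0$ is a row operation, and it turns the first row into
$(0,\dots,0,\lng P_Zu_1,P_Zu_2\rng)$. Hence $\lng P_Zu_1,P_Zu_2\rng\ne0$. But $(P_Zu_i,P_Zw_i)$ are
tangent pairs of $L_Z$, and these four vectors are independent. This contradicts Lemma \ref{lcross}.
\end{proof}

\begin{theorem}\label{tcont}
Let $L$ be ample and irreducible. Then the continuous part of $U(L)$ is contained
\begin{enumerate}
\item[(i)] in a subspace of dimension at most three, or
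\item[(ii)] in a countable union of planes which have a line in common.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $m\ge4$. Let $\mathcal B\subset\Lambda^2\R^m$ be spanned by the integrals
$\int_A\gamma\wedge\gamma'$, where $\gamma$ is Lipschitz and $A\subset\gamma^{-1}(N(L))$ is bounded
and measurable. By Lebesgue's differentiation theorem,
\begin{equation}\label{ebiv}
\gamma\wedge\gamma'\in\mathcal B\quad\text{almost everywhere on }\gamma^{-1}(N(L)).
\end{equation}
By Proposition \ref{pskew}, $\beta\wedge\beta'=0$ for all $\beta,\beta'\in\mathcal B$. So the nonzero
elements of $\mathcal B$ are decomposable, and any two of the planes which they represent share a
line. Pairwise intersecting projective lines are coplanar or concurrent. Hence these planes lie in
one three-dimensional subspace $W$, or they all contain one vector $a\ne0$. It remains to pass from
Lipschitz curves to arbitrary continua.

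\emph{Covering a continuum by curves.} Let $z_1,\dots,z_m$ be the coordinates in a basis
$v_1,\dots,v_m$ of isotone normals, and put $\Pi_{ijk}z=(z_i,z_j,z_k)$. Up to a linear isomorphism,
$\Pi_{ijk}$ is the projection onto $\{v_l:l\ne i,j,k\}^\perp$. By Lemmas \ref{lbasic}(b) and
\ref{lthree}, $\Pi_{ijk}N(L)$ lies in the cone over a symmetric rectifiable Jordan curve $J_{ijk}$.

After renumbering the basis, a small continuum of $U(L)$ can be rescaled to a continuum
$\Gamma\subset N(L)\cap\{z_m=1\}$. For distinct $i,j<m$, the set $\Pi_{ijm}\Gamma$ is then a point or
a rectifiable arc. We use two standard properties of a Lipschitz function of one variable
\cite[3.2.2--3.2.3]{Fed}: the set where its derivative is zero or undefined has a null image, and the
rest of its domain is a countable union of sets on which it has a Lipschitz inverse. Fix $i$ and
apply this to the coordinate $z_i$ along each of the arcs. Outside a null set of values of $z_i$,
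each arc is covered by countably many graphs of Lipschitz functions of $z_i$. Combining these graphs
over all $j$, we obtain a null set $F_i\subset\R$ and countably many Lipschitz curves
$\gamma_k:\R\to\{z_m=1\}$, with $z_i(\gamma_k(s))=s$, which have the following property.

\begin{quote}
$(*)$ Every $z\in\Gamma$ with $s=z_i\notin F_i$ equals $\gamma_k(s)$ for some $k$, and
$\gamma_k(s)\wedge\gamma_k'(s)$ is a nonzero element of $\mathcal B$.
\end{quote}
Here $F_i$ has been enlarged by the exceptional sets in (\ref{ebiv}).

\emph{The planes lie in $W$.} Some $z_i$ is nonconstant on $\Gamma$, so it takes a value outside
$F_i$. By $(*)$, $\Gamma$ meets $W$. As $\Gamma$ can be taken arbitrarily small, (i) follows.

\emph{The planes contain $a$.} Write $\Pi=\Pi_{ijm}$. If $\Pi\Gamma$ is an arc, let $c=(c_i,c_j,1)$
be its parametrization by length. Almost everywhere $c_i'\ne0$ or $c_j'\neq0$. At almost every point
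with $c_i'\ne0$ we have $c_i\notin F_i$, so $c=\Pi\gamma_k\circ c_i$ there for some $k$ as in $(*)$;
the same applies to $j$. Two Lipschitz curves have equal derivatives almost everywhere on the set
where they agree. Therefore
\[0\ne c\wedge c'\in\Pi a\wedge\R^3\quad\text{almost everywhere}.\]
So $\Pi a\ne0$, and $c$ stays in a fixed plane through $\Pi a$ on every interval where it is not a
multiple of $\Pi a$. It is such a multiple at most once. Thus $\Pi\Gamma$ lies in two affine lines.

An affine subspace of $\{z_m=1\}$ whose images under all $\Pi_{ijm}$ have dimension at most one has
itself dimension at most one. Hence $\Gamma$ lies in finitely many affine lines, and so it is a union
of nondegenerate segments. By (\ref{ebiv}), each of these segments spans a plane containing $a$.

Finally, only countably many planes $T$ are spanned by segments lying in $N(L)$. Indeed, if $z_i,z_j$
are independent on $T$, then $T$ is determined by the planes $\Pi_{ijk}T$, $k\ne i,j$. Each of them
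contains an arc of $J_{ijk}$, and the arcs belonging to different planes do not overlap. This
proves (ii).
\end{proof}

\section{The case of a twisted curve of normals}\label{stwist}

Call a Lipschitz curve of unit vectors \emph{twisted} if all its subarcs span the same
three-dimensional subspace. We show that one twisted curve in $U(L)$ restricts all the other isotone
normals, including the isolated ones.

Let $\gamma$ be any Lipschitz curve of unit vectors and put $H=\gamma(0)^\perp$. Its \emph{transport}
is the family of rotations defined by
\[R'=(\gamma'\gamma^\top-\gamma\gamma'^\top)R,\qquad R(0)=I.\]
We have $R(t)\gamma(0)=\gamma(t)$, and $R(t)$ fixes the vectors orthogonal to the whole curve. For
$x\in H$ and $v\in\R^m$ put
\[x(t)=R(t)x,\qquad \tilde v(t)=R(t)^{-1}P_{\gamma(t)^\perp}v=P_HR(t)^{-1}v,\qquad
\tau(t)=R(t)^{-1}\gamma'(t).\]
Differentiation gives
\begin{equation}\label{etrans}
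x'(t)=-\lng\gamma'(t),x(t)\rng\gamma(t),\qquad \tilde v'(t)=-\lng\gamma(t),v\rng\tau(t).
\end{equation}

\begin{lemma}\label{ltrans}
If $\gamma$ lies in $U(L)$ and $v\in N(L)$, then $\tilde v(t)\in N(L_H)$ for all $t$.
\end{lemma}

\begin{proof}
Since $x(t)\perp\gamma(t)$, also $Gx(t)\perp\gamma(t)$. So the derivative $\lng Gx(t),x'(t)\rng$ of
$\frac12\|Gx(t)\|^2$ vanishes. As $\|x(t)\|$ is constant too, $x(t)\in L$ if and only if $x\in L$.
Thus $R(t)$ maps $L_H$ isometrically onto $L_{\gamma(t)^\perp}$. Now use Lemma \ref{lbasic}(b).
\end{proof}

\begin{proposition}\label{pflag}
Let $L$ be ample, and let $U(L)$ contain a twisted curve $\gamma$ spanning $W$. Then either
$N(L)\subset W\cup W^\perp$, or there are orthonormal vectors $e_4,\dots,e_k\in W^\perp$, $k\geq4$,
such that
\[N(L)\subset(W+\R e_4)\ \cup\bigcup_{4\le j<k}\spa\{e_j,e_{j+1}\}\ \cup\
\big(W+\spa\{e_4,\dots,e_k\}\big)^\perp.\]
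\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=3$ being trivial. The vectors $\tau(t)$ lie in the plane
$E=W\cap H$, and $\tilde v(t)\in P_{W^\perp}v+E$. We first observe:

\begin{quote}
$(**)$ No nonzero $x\in E$ is orthogonal to $\tau$ almost everywhere on an interval.
\end{quote}
Otherwise, by (\ref{etrans}), $x(t)\in W$ would be constant on that interval and orthogonal to a
subarc of $\gamma$.

Suppose that $v_1,v_2\in N(L)\setminus W^\perp$ are independent modulo $W$. Since $\gamma$ is twisted,
there is an open interval $J$ on which neither $\lng\gamma,v_1\rng$ nor $\lng\gamma,v_2\rng$ vanishes.
By $(**)$, $\tau(s)$ and $\tau(t)$ are independent on a set of positive measure in every rectangle
inside $J\times J$. At almost all such points the vectors
$\tilde v_1(s),\tilde v_1'(s),\tilde v_2(t),\tilde v_2'(t)$ are independent, by (\ref{etrans}).
Lemmas \ref{ltrans} and \ref{lcross} give $\lng\tilde v_1(s),\tilde v_2(t)\rng=0$ on a dense subset of
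$J\times J$, hence on all of it. Differentiating in $s$ and $t$ we get $\lng\tau(s),\tau(t)\rng=0$
almost everywhere, which contradicts $(**)$.

Now assume that some $v\in N(L)$ lies outside $W\cup W^\perp$, and let $e_4$ be the unit vector in the
direction of $P_{W^\perp}v$. We have just proved that $N(L)\subset(W+\R e_4)\cup W^\perp$. On an
interval where $\lng\gamma,v\rng\ne0$, no subarc of $\tilde v$ lies on an affine line, by $(**)$. So
$\tilde v/\|\tilde v\|$ is there a twisted curve in $U(L_H)$ spanning $W'=E+\R e_4$.

Apply the induction hypothesis to $L_H$ and $W'$, and call the resulting vectors, if there are any,
$e_5,\dots,e_k$. They are orthogonal to $W+\R e_4$. Since $W^\perp\subset H$, we have
$N(L)\cap W^\perp\subset N(L_H)$. The assertion follows, because $W'\cap W^\perp=\R e_4$ and
$(W'+\R e_5)\cap W^\perp=\spa\{e_4,e_5\}$.
\end{proof}

\begin{theorem}\label{tchain}
Let $L$ be ample and irreducible, let $m\ge4$, and let $U(L)$ contain a twisted curve spanning $W$.
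Then there are an orthonormal basis $e_1,\dots,e_m$ with $W=\spa\{e_1,e_2,e_3\}$ and nonzero numbers
$c_j$ such that
\[N(L)\subset\spa\{e_1,\dots,e_4\}\ \cup\bigcup_{4\le j<m}\R n_j,\qquad n_j=e_{j+1}-c_je_j.\]
\end{theorem}

\begin{proof}
The set $N(L)$ cannot lie in $V\cup V^\perp$ with $\{0\}\ne V\ne\R^m$: both subspaces would be spanned
by isotone normals, and $L$ would be reducible. Hence $k=m$ in Proposition \ref{pflag}, and each plane
$\spa\{e_j,e_{j+1}\}$, $4\le j<m$, contains an isotone normal $n_j=e_{j+1}-c_je_j$ with $c_j\ne0$.

The $n_j$ span a hyperplane of $W^\perp$ containing none of $e_4,\dots,e_m$. If one of these planes
contained an isotone normal independent of its $n_j$, then $W^\perp$ would be spanned by isotone
normals. So is $W$, and again $L$ would be reducible.
\end{proof}

\section{Isotone projection onto convex sets and cones}

If an irreducible, line-free set $C$ with interior points is $L$-isotone, then $L$ is ample. By Lemma
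\ref{lsum}, each vector of $\nu(C)$ lies in one of the spaces $\spa L_i$. If two of these spaces were
nonzero, $C$ would be reducible. Thus
\begin{equation}\label{ealt}
L\text{ is an orthant, or }L\text{ is ample and irreducible.}
\end{equation}

\begin{theorem}\label{tsets}
Let $C$ be an irreducible, line-free, closed convex semialgebraic set with interior points. If $C$ is
$L$-isotone, then one of the following holds.
\begin{enumerate}
\item[(a)] $L$ is an orthant and $C$ is a sublattice for $\le_L$.
\item[(b)] $C=\{x\in Q:\ P_{T_i}x\in C_i,\ i=1,\dots,k\}$, where $Q$ is a polyhedron, $k\ge0$, the
$T_i$ are planes any two of which share a line, and the $C_i\subset T_i$ are closed and convex.
\item[(c)] In some Cartesian system $C=\{x\in Q:\ (x^1,x^2,x^3)\in C_0\}$, where $C_0$ is closed and
convex, and the polyhedron $Q$ is defined by inequalities in $x^1,\dots,x^4$ and by bounds on the
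forms $x^{j+1}-c_jx^j$, $4\le j<m$.
\end{enumerate}
In case (c), $C$ is linearly isomorphic to the product of a set of dimension at most four with
intervals.
\end{theorem}

\begin{proof}
If $L$ is an orthant, then (a) holds by \cite{NO}. Otherwise $L$ is ample and irreducible, by
(\ref{ealt}). By Theorem \ref{tdim}, $\nu(C)$ is a finite union of points and analytic arcs. Let $Q$
be the intersection of the halfspaces corresponding to the points.

Suppose that each arc spans a plane $T_i$. In both cases of Theorem \ref{tcont}, any two of these
planes share a line. Grouping the remaining halfspaces according to the arcs gives (b).

An analytic arc which does not lie in a plane meets each plane in a countable set. If there is such
an arc, then case (i) of Theorem \ref{tcont} holds, and all the arcs lie in a three-dimensional
subspace $W$. By analyticity, the compact subarcs of this arc are twisted. Now (c) is clear if $m=3$,
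and follows from Theorem \ref{tchain} if $m\ge4$.
\end{proof}

So a linearly irreducible set of this kind in dimension $m\ge5$ is cut out by finitely many
constraints, each involving at most two linear forms. This feature of sublattices is thus forced by
every ordering.

For cones the conclusion is stronger, and semialgebraicity is not needed.

\begin{theorem}\label{tcones}
Let $K$ be an irreducible proper cone which admits an order, and suppose that $\nu(K)$ is not totally
disconnected. Then all connected subsets of $\nu(K)$ with more than one point lie in one
three-dimensional subspace. If $m\ge5$, then in some Cartesian system
\[K=\{x:\ (x^1,\dots,x^4)\in K_0,\ \ x^{j+1}\ge c_jx^j\text{ for }4\le j<m\}\]
with a proper cone $K_0\subset\R^4$. In particular $K$ is linearly isomorphic to
$K_0\times\R^{m-4}_+$.
\end{theorem}

\begin{proof}
Let $K$ be $L$-isotone, and let $X\subset\nu(K)$ be connected with more than one point. By
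(\ref{etwo}), countably many planes cannot cover $X$. Hence $L$ is not an orthant, and by (\ref{ealt})
case (i) of Theorem \ref{tcont} holds, with a subspace $W$ of dimension three.

Choose a complement $M$ of $W$ spanned by isotone normals. The map $P_{M^\perp}$ is injective on $W$,
so $X$ lies on a rectifiable Jordan curve, by Lemmas \ref{lbasic}(b) and \ref{lthree}. Thus $X$
contains a rectifiable arc, which is twisted by (\ref{etwo}).

Let $m\ge5$ and apply Theorem \ref{tchain}. Since $\nu(K)$ spans $\R^m$, it contains a multiple of
each $n_j$. Since $K$ has interior points, it contains only one. Changing successively the signs of
$e_5,\dots,e_m$ where necessary, we obtain the stated form.
\end{proof}

\begin{corollary}\label{cexcl}
If a connected subset of $\nu(K)$ spans a subspace of dimension at least four, then no linear image
of the proper cone $K$ admits an order. This applies to the positive semidefinite and the copositive
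$n\times n$ matrices for $n\ge3$, to the polynomials of degree at most $n$ which are nonnegative on
$[0,1]$ for $n\ge3$, and to all smooth proper cones with $m\ge4$.
\end{corollary}

\begin{proof}
The hypothesis is linearly invariant, and a connected subset of $\nu(K)$ belongs to one irreducible
summand of $K$. These summands admit orders, by (\ref{esec}) below, so Theorem \ref{tcones} applies.
For the matrix cones use the normals $-zz^\top$ at the points $I-zz^\top$, where $z$ is a unit vector
with positive entries. For the polynomials use the evaluations at $t\in(0,1)$, which define the only
supporting hyperplanes at $(x-t)^2$. For a smooth cone, $\nu(K)$ is connected and spans $\R^m$.
\end{proof}

The exclusion of the semidefinite cone is also remarked in \cite[Section 6]{N26}. In the proof we
used the following consequence of Lemma \ref{lbasic}(b) and Theorem \ref{tknown}(b): if the proper
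cone $K$ is $L$-isotone and $Z^\perp$ is spanned by vectors of $\nu(K)$, then
\begin{equation}\label{esec}
K\cap Z\text{ is }L_Z\text{-isotone in }Z.
\end{equation}

\section{The existence of orders}\label{sexist}

We now show that the restrictions found above are sharp. Let $e_1,\dots,e_m$ be the standard basis,
and put $D_\ep=\diag(1,\dots,1,\ep)$. For a vector, a curve or a subspace $V$ write $V^\ep=D_\ep V$.

\begin{theorem}\label{tthree}
A closed convex set $C\subset\R^3$ with interior points has a linear image which admits an order if
and only if the union of the subspaces $\spa\{u,v\}$, $u,v\in\nu(C)$, is not dense in $\R^3$.
\end{theorem}

\begin{proof}
The condition is linearly invariant, and it is necessary by Lemma \ref{lbasic}(a). If it holds, we
may assume that $\nu(C)$ lies in the graph of a function $f$ as in Lemma \ref{lthree}, with $e=e_3$.
Let $\gamma(t)$ be the unit vector in the direction of $(\cos t,\sin t,\ep f(\cos t,\sin t))$. It is
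enough to find, for some $\ep>0$, a proper cone $L$ such that $\gamma$ lies in $U(L)$.

For small $\ep$ the transport $R(t)$, $0\le t\le2\pi$, is close to the rotation about $e_3$ through
the angle $t$. Since $\gamma(t+\pi)=-\gamma(t)$, we have $R(t+\pi)=R(t)R(\pi)$, and $R(\pi)$ is a
half-turn about a unit vector $b\perp\gamma(0)$ close to $e_3$. Let $d$ be the unit vector close to
$e_2$ which is orthogonal to $b$ and $\gamma(0)$, and put $x(t)=R(t)(b+d)$. This curve has period
$2\pi$, and $x(t),x(t+\pi)$ form an orthogonal basis of $\gamma(t)^\perp$.

If $s-t\notin\pi\mathbb Z$, then the line $\{\gamma(s),\gamma(t)\}^\perp$ makes an angle $O(\ep)$
with $e_3$, uniformly in $s,t$, because $f$ is Lipschitz and homogeneous. The vector $x(t)$ makes an
angle close to $\pi/4$ with $e_3$. Hence $\lng\gamma(s),x(t)\rng\ne0$. Also $\lng\gamma',x\rng$ is
close to $1$. By (\ref{etrans}), $s\mapsto\lng x(s),x(t)\rng$ is therefore monotone on $[t-\pi,t]$
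and on $[t,t+\pi]$. Its values at the endpoints are $0$ and $2$, so it is nonnegative.

It follows that $P_{\gamma(t)^\perp}x(s)$ is a nonnegative combination of $x(t)$ and $x(t+\pi)$. The
proper cone generated by the curve $x$ is the required $L$.
\end{proof}

No smooth cone in $\R^3$ satisfies this condition. With Corollary \ref{cexcl}, this removes
self-duality and strict convexity from \cite[Proposition 1]{NN16}. On the other hand, the planes
spanned by the vectors $(1,t,t^2)$, $0\le t\le1$, miss a neighbourhood of $e_3$. So the polynomials of
degree at most $n$ which are nonnegative on $[0,1]$ admit an order for some inner product exactly when
$n\le2$.

In higher dimensions we deform a Lorentz cone. Let $m\ge3$, let $S$ be the unit sphere, and put
$\Sigma=\{x\in S:x^m=1/\sqrt2\}$. A \emph{deformation} is a smooth function $g$ on $S\times\R$ with
$g(x,0)=x^m$; its gradient along $S$ is written $\nabla g$. Let $\gamma$ be a continuous, possibly
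constant, curve with $\gamma^0(0)\ne0$. We call $g$ \emph{adapted to $\gamma$ at $p\in\Sigma$} if, for
all $(x,\ep,t)$ near $(p,0,0)$,
\[x\perp\gamma^\ep(t)\ \Longrightarrow\ \nabla g(x,\ep)\perp\gamma^\ep(t).\]
This is automatic when $p\not\perp\gamma^0(0)$.

\begin{lemma}\label{ldef}
Suppose that $g$ is adapted to $\gamma$ at every point of $\Sigma$. Then, for all small $\ep$ and $t$,
the rays through $\{x\in S:g(x,\ep)\ge1/\sqrt2\}$ form a proper cone $L$, and $\gamma^\ep(t)\in N(L)$.
\end{lemma}

\begin{proof}
The section of $L$ by $x^m=1$ is a small $C^2$ perturbation of a ball, so $L$ is a smooth proper cone.
The vector $v=\gamma^\ep(t)$ is almost orthogonal to $e_m$, so $v^\perp$ meets $\intr L$. Hence
$L\cap v^\perp$ is cut out in $v^\perp$ by the supporting halfspaces of $L$ at the nonzero points of
$\partial L\cap v^\perp$. By the hypothesis and the compactness of $\Sigma$, their normals are
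orthogonal to $v$. So $P_{v^\perp}$ maps each of them into itself, and $P_{v^\perp}L\subset L$.
\end{proof}

The next theorem is a local converse of Proposition \ref{pskew}.

\begin{theorem}\label{texist}
Let $m\ge3$, let $u_1,\dots,u_k\in\R^m$ be nonzero and pairwise non-parallel, and let
$w_1,\dots,w_k\in\R^m$ satisfy $u_i\wedge w_i\wedge u_j\wedge w_j=0$ for all $i,j$. Then there are an
invertible matrix $D$, a proper cone $L$ and $\delta>0$ such that
\[D(u_i+tw_i)\in N(L)\quad\text{for all $i$ and }|t|\le\delta.\]
In particular, every polyhedron has a linear image which admits an order.
\end{theorem}

\begin{proof}
After a rotation, $e_m$ lies in no proper subspace spanned by some of the $u_i$ and $w_i$. For each
such subspace $V$, the space $V^\ep$ has constant dimension and depends smoothly on $\ep\in\R$. For
$p\in\Sigma$ put
\begin{gather*}
I(p)=\{i:\ p\perp u_i^0\},\qquad M(p)=\spa\{u_i:i\in I(p)\},\\
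V(p)=\spa\{u_i,w_i:i\in I(p)\}.
\end{gather*}
The space $M(p)^0$ is orthogonal to $p$ and $e_m$. So $M(p)$ is a proper subspace, and then
$\dim M(p)=\dim M(p)^0\le m-2$. By the hypothesis, any two of the $w_i$, $i\in I(p)$, are dependent
modulo $M(p)$. Thus $\dim V(p)\le\dim M(p)+1<m$.

Call a deformation $g$ \emph{symmetric at $p$} if $g(x,\ep)=g(y,\ep)$ whenever $(x,\ep)$ and $(y,\ep)$
are near $(p,0)$ and $x-y\in V(p)^\ep$. The points where this holds form an open subset of $\Sigma$.
At such a point $g$ is adapted to all the curves $u_i+tw_i$. Indeed, let $i\in I(p)$ and
$x\perp v=(u_i+tw_i)^\ep$; then near $x$ the function $g(\cdot,\ep)$ is invariant under reflection in
$v^\perp$. By Lemma \ref{ldef}, it suffices to make $g$ symmetric on all of $\Sigma$.

Start with $g=x^m$, and treat the possible sets $I=I(p)$ in order of decreasing cardinality. Fix $I$,
with its spaces $M$ and $V$. We treat first the points with $I(p)=I$ and $p\perp V^0$, and then those
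with $I(p)=I$ and $p\not\perp V^0$.

For the first class, let $\bar g(\cdot,\ep)$ be the average of $g(\cdot,\ep)$ over the orthogonal
transformations which fix $(V^\ep)^\perp$ pointwise. The second class occurs only if
$\dim V=\dim M+1$. For it, choose a unit vector $b_\ep\in V^\ep$ orthogonal to $M^\ep$, smoothly in
$\ep$, and for $\lng x,b_\ep\rng\ne0$ put
\[\bar g(x,\ep)=g\big(x-P_{V^\ep}x+\sign\lng x,b_\ep\rng\,\|P_{V^\ep}x\|\,b_\ep,\ \ep\big).\]
In both cases $\bar g$ is smooth and symmetric at every point $p$ of the class. If $g$ is already
symmetric at $p$, then $\bar g=g$ near $(p,0)$, since the points at which $g$ is evaluated are near
$p$ and differ from $x$ by vectors of $V^\ep$. Also $\bar g(x,0)=x^m$, because $V^0\perp e_m$.

Let $A$ be the set of points of the current class at which $g$ is not symmetric. The closure of the
class adds only points treated earlier, so $A$ is compact. It is disjoint from the hyperplanes
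$(u_i^0)^\perp$, $i\notin I$, and, for the second class, from $(V^0)^\perp$. These subspaces contain
all the points treated earlier. Choose a smooth function $\theta$ equal to $1$ near $A\times\{0\}$,
whose support is compact, avoids these subspaces and lies in the domain of $\bar g$. Then
\begin{equation}\label{eglue}
g+\theta\,(\bar g-g)
\end{equation}
is a deformation which is symmetric on the current class and at all earlier points. After finitely
many steps we are done.

For a polyhedron, take one $u_i$ from each parallel class of its defining normals, put $w_i=0$, and
use Theorem \ref{tknown}(b).
\end{proof}

Thus the facets of a polyhedron may also be bent slightly, along pairwise intersecting planes, as in
Theorem \ref{tsets}(b). It remains to see that the number four in Theorem \ref{tcones} cannot be
lowered.

\begin{proposition}\label{pfour}
There is a linearly irreducible, non-polyhedral, semialgebraic proper cone in $\R^4$ which admits an
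order.
\end{proposition}

\begin{proof}
Let $\gamma(t)$ be the unit vector in the direction of $(1,t,t^2,0)$, so that $\gamma^\ep=\gamma$. Put
$v_1=(1,0,1,1)$ and $v_2=(1,1,1,1)$. We construct a deformation adapted to $\gamma$ and to the constant
curves $v_1,v_2$. The vectors $\gamma(0)=e_1$, $v_1^0$, $v_2^0$ are independent. Their hyperplanes cut
$\Sigma$ in three circles, which cross in six points, with no point on all three.

We need a retraction. Let $\eta$ be a smooth curve of unit vectors with transport $R$, and let
$p\perp\eta(0)$, $p\not\perp\eta'(0)$. Each $x$ near $p$ is orthogonal to $\eta(t)$ for a unique small
$t$, and $\pi_\eta x=R(t)^{-1}x\in\eta(0)^\perp$ is smooth in $x$. For a smooth function $h$ on
$\eta(0)^\perp$,
\begin{equation}\label{egrad}
\nabla(h\circ\pi_\eta)(x)=R(t)\nabla h(\pi_\eta x)\ \perp\ \eta(t).
\end{equation}
Indeed, $\pi_\eta=R(t)^{-1}$ on $\eta(t)^\perp$, and $\pi_\eta$ is constant along the curves
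$t\mapsto R(t)y$, whose velocity is a nonzero multiple of $\eta(t)$ by (\ref{etrans}). The retraction
remains defined near $p$, and varies smoothly, under small smooth changes of $\eta$.

\emph{The crossing points.} Where the circles of $v_1$ and $v_2$ cross, put
$\bar g(x,\ep)=\lng x,P_{\{v_1^\ep,v_2^\ep\}^\perp}e_4\rng$. It is adapted to both vectors.

Let $p$ be a point where the circles of $\gamma$ and $v_j$ cross. Then $p^2\ne0$ and $\gamma'(0)=e_2$,
so $\pi_\gamma$ is defined near $p$. Let $\tilde v(t)$ be the curve in $H=e_1^\perp$ obtained from
$v=v_j^\ep$ by the transport $R$ of $\gamma$, and put $\zeta=\tilde v/\|\tilde v\|$. For $\ep=0$ we
have $p\perp\tilde v(0)$, and $\tilde v'(0)=-e_2$ by (\ref{etrans}). So $\pi_\zeta$ is defined in $H$
near $p$ for small $\ep$. Put $h(y)=\lng\pi_\zeta y,e_4\rng$ and $\bar g=h\circ\pi_\gamma$.

By (\ref{egrad}), $\bar g$ is adapted to $\gamma$ at $p$. If $x$ is orthogonal to $\gamma(t)$ and $v$,
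then $y=\pi_\gamma x$ is orthogonal to $\tilde v(t)$. Using (\ref{egrad}) twice, we get
\[\lng\nabla\bar g(x),v\rng=\lng\nabla h(y),\tilde v(t)\rng=0.\]
So $\bar g$ is adapted to $v_j$ as well. For $\ep=0$ both $\gamma$ and $\zeta$ are orthogonal to $e_4$,
and hence $\bar g(x,0)=x^4$. Starting from $g=x^4$, insert these six local functions by (\ref{eglue}),
with cutoffs of small disjoint supports.

\emph{The circles.} Near the two points of $\Sigma$ orthogonal to $e_1$ and $e_2$ we still have
$g=x^4$, which is adapted to $\gamma$. Near the rest of the circle of $\gamma$ put
$\bar g(x,\ep)=g(\pi_\gamma x,\ep)$. Near the circle of $v_j$ put
\[\bar g(x,\ep)=g(x,\ep)-\lng x,n\rng\,\lng\nabla g(y,\ep),n\rng,\qquad
n=\frac{v_j^\ep}{\|v_j^\ep\|},\quad y=\frac{P_{n^\perp}x}{\|P_{n^\perp}x\|}.\]
In each case $\bar g(x,0)=x^4$, the function $\bar g$ is adapted to the curve in question, and
$\bar g=g$ near the points where $g$ is already adapted to it. The points of the circle where $g$ is
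not adapted form a compact set which misses the other circles. Apply (\ref{eglue}) on each circle,
with a cutoff equal to $1$ near this set and supported close to it. This gives the required
deformation.

By Lemma \ref{ldef} and Theorem \ref{tknown}(b), for small $\ep,\delta>0$ the polar $K$ of the cone
generated by $v_1^\ep$, $v_2^\ep$ and $\gamma(t)$, $|t|\le\delta$, admits an order. Both cones are
proper and semialgebraic. The section $x^1=1$ shows that all these generators are extreme, so the
cones are not polyhedral. In a linear decomposition of the generated cone, each extreme ray lies in a
summand. The connected curve $\gamma$ would lie in one summand, of dimension at least three, whose
span would then be $e_4^\perp$. The other summand, a ray, cannot contain both $v_1^\ep$ and $v_2^\ep$.
So this cone, and with it $K$, is linearly irreducible.
\end{proof}

\begin{theorem}\label{tfinal}
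A semialgebraic proper cone admits an order for some inner product if and only if it is linearly
isomorphic to a product of proper cones, each of which is either polyhedral, or has dimension three or
four and admits an order. Linearly irreducible, non-polyhedral, semialgebraic proper cones admitting
an order exist exactly in dimensions three and four.
\end{theorem}

\begin{proof}
Let $K$ admit an order. By (\ref{esec}), so do its irreducible summands, and we may assume that $K$ is
irreducible. If the semialgebraic set $\nu(K)$ is totally disconnected, then it is finite and $K$ is
polyhedral. Otherwise, by Theorem \ref{tcones}, $m\in\{3,4\}$ or $K$ is linearly isomorphic to
$K_0\times\R_+^{m-4}$. Here $K_0$ is linearly isomorphic to $K\cap\{n_4,\dots,n_{m-1}\}^\perp$, which
admits an order by (\ref{esec}).

Conversely, a polyhedral proper cone has a linear image which admits an order: use Theorem
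\ref{texist} if its dimension is at least three, and map it onto an orthant otherwise. An orthogonal
product of cones admitting orders is isotone for the product order. The last assertion now follows
from Proposition \ref{pfour} and from the cone of quadratic polynomials considered after Theorem
\ref{tthree}.
\end{proof}

\end{document}
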